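# More First Choices in School Choice: A Strategyproof Improvement on Deferred Acceptance in Large Random Markets with Bounded Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The welfare losses of *Deferred Acceptance (DA)* with random tie-breaking are commonly read as the cost of strategyproofness. We show that a non-vanishing part of them can be avoided. We construct a strategyproof mechanism, DA⁺, that gives every student, at every preference profile, a lottery at least as good as under DA. It is defined for arbitrary capacities and coarse priorities, with single or multiple tie-breaking. We then consider large random markets with comparable numbers of students and schools, bounded capacities, boundedly many priority classes, and independent logit preferences with bounded weights. Students list at least three schools, and either lists have bounded length or a fixed share of the seats is spare. With probability tending to one, DA⁺ raises the first-choice probability of a fixed share of the students by a fixed amount. For balanced uniform markets with unit capacities, we show that the best first-choice share under strategyproofness is bounded away from both that of single-lottery DA and that of the Boston mechanism. Our constants are very small, and we do not claim that DA⁺ is stable or efficient ex post.

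## 1 Introduction

School districts often judge an assignment by the number of students who receive their first choice, or one of their first few choices. They also want students to be safe in reporting truthfully. The standard way to provide this safety is the Deferred Acceptance mechanism, with a lottery to break ties in priority (Abdulkadiroğlu and Sönmez, 2003).

### 1.1 The Cost of Strategyproofness

Mennle and Seuken (2014) compare DA with the classic and the adaptive Boston mechanism (BM and ABM). Under truthful reports, both Boston mechanisms assign as many first choices as possible, while DA does not. They interpret the welfare gap as a cost of strategyproofness.

This interpretation treats DA as essentially the best that a strategyproof mechanism can do. As Mennle and Seuken note in an appendix, that is not exactly true: Erdil (2014) found a strategyproof mechanism that improves on DA by recovering some wasted probability. If all such improvements were negligible in large markets, the interpretation would survive. We ask whether they are negligible, and in particular whether they can deliver first choices.

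### 1.2 Before and After the Lottery

Once the tie-breaker is fixed, no strategyproof mechanism Pareto dominates DA (Abdulkadiroğlu, Pathak and Roth, 2009). An improvement must therefore move probability between different draws of the lottery. Like Mennle and Seuken, we evaluate incentives and welfare before the draw.

First choices look out of reach for such an improvement. A school that rejects a student is full. With unit capacities, a school that anyone ranks first is full under *every* draw, so it has no waste to recover. We show that waste can be moved to these schools from elsewhere.

### 1.3 A Motivating Example

Consider six students, schools with one seat each, no priorities, and a single lottery. The students' lists of acceptable schools are

$$
P_1: a\succ b,\quad P_2: a\succ b',\quad P_3: c\succ d,\quad P_4: c\succ d',\quad P_5: b\succ d\succ e,\quad P_6: e .
$$

Suppose that student 5 comes after students 1 to 4. She finds $b$ available if student 1 won the tie at $a$, and $d$ available if student 3 won the tie at $c$. DA resolves these ties independently, so she sometimes finds both schools and sometimes neither.

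Instead, we could let student 3 win exactly when student 1 loses. Students 1 to 4 keep their probabilities, and student 5 always obtains $b$ or $d$. She then never needs $e$, which can go to student 6.

| | 5 gets $b$ | 5 gets $d$ | 5 gets $e$ | 5 unassigned | 6 gets $e$ |
|---|---|---|---|---|---|
| DA | 5/6 | 7/60 | 1/120 | 1/24 | 119/120 |
| Improvement | 5/6 | 1/6 | 0 | 0 | 1 |

Waste at $d$ has become first-choice probability at $e$. A mechanism must make many such changes at once, and it must remain feasible and strategyproof whatever the students report.

### 1.4 Contributions

We construct a strategyproof mechanism, DA⁺, that weakly ordinally dominates DA at every preference profile (Theorem 1).

Our main result is that its advantage does not vanish in the *regular* random markets of Definition 5 (Theorem 2). These have bounded capacities, boundedly many priority classes, bounded logit weights, and either short lists or a fixed share of spare seats. Fix a rank $k$ and suppose that lists have length at least $\max\{k,3\}$. With probability tending to one, a fixed share of the students gains a fixed amount of top-$k$ probability, and nobody loses.

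Finally, we consider balanced uniform markets with unit capacities and no priorities. There, the largest expected share of first choices under strategyproofness is asymptotically strictly between $1/2$, the share under single-lottery DA, and $1-1/e$, the share under BM and ABM (Theorem 3).

These results settle the order of magnitude of the avoidable loss in regular markets. The constants we obtain are far too small to be of practical use, and we give no efficient algorithm for DA⁺.

## 2 Related Work

Erdil and Ergin (2008), Kesten (2010), and Kesten and Ünver (2015) reduce the inefficiency of DA by giving up strategyproofness. Without priorities, single-lottery DA is Random Serial Dictatorship (RSD). Its ordinal inefficiency vanishes as capacities grow with the set of schools fixed (Che and Kojima, 2010), but it is present at almost all profiles as the number of schools grows (Manea, 2009). Symmetrizing any efficient, strategyproof and non-bossy deterministic mechanism returns RSD (Bade, 2020), and Pycia (2019) explains why many standard mechanisms have similar aggregate statistics.

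The closest work constructs strategyproof improvements. Erdil (2014) introduced the idea of recovering ex-ante waste, on which we build. Basteck and Ehlers (2026) extend his conclusion to multiple tie-breaking, using the event that all schools draw the same order. Ben Zaquen and Holzman (2026) obtain improvements on RSD in unbalanced markets with complete lists. Basteck and Ehlers (2025) show that, when every agent receives an object, no strategyproof and boundedly invariant mechanism dominates RSD.

Csáji and Pejó (2026) improve on RSD when students outnumber seats, by correlating which seat is left last with who receives it. Correlating lotteries is also central here, and their basic example contains the same conflict between two students with different second choices. Their mechanism is ex-post efficient and easy to run, but it changes the outcome of at most two students per draw.

To our knowledge, no earlier strategyproof improvement on DA has been shown to give a non-vanishing gain in top-$k$ probability to a non-vanishing share of the students in a random market.

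## 3 Preliminaries

**Preferences.** There are $n$ students and a set $M$ of $m$ schools with capacities $q_j\ge1$. The outside option $\emptyset\notin M$ is treated as a school of capacity $n$. Student $i$ reports a strict order $P_i$ on $M\cup\{\emptyset\}$, and the schools above $\emptyset$ are *acceptable* to her. The model of Mennle and Seuken is the case in which there are enough seats and everyone ranks $\emptyset$ last.

**Priorities.** Each school divides the students into ordered *priority classes*. Within a class, school $j$ orders students by *tickets* $\xi_{ij}$, which are uniform on $[0,1]$ and independent across students. A student's tickets are all equal under *single* tie-breaking and independent under *multiple* tie-breaking.

We also *mark* each student and each school in $M$ independently with probability $1/2$. DA ignores the marks. A *lottery* consists of the marks and the orders induced by the tickets. There are finitely many lotteries, and they are equally likely.

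**Assignments.** An *assignment* is a matrix $x$ whose rows $x_i$ are probability distributions on $M\cup\{\emptyset\}$ and whose columns satisfy $\sum_i x_{ij}\le q_j$. By the Birkhoff–von Neumann theorem, it is a mixture of deterministic assignments.

One row *dominates* another at $P_i$ if, for every $k$, it gives weakly more probability to the top $k$ choices of $P_i$. An assignment *ordinally dominates* another if this holds for every student. We write $c_k^x$ for the expected number of students who receive a top-$k$ choice. Ordinal dominance implies *rank dominance*, that is, weakly larger $c_k$ for every $k$ (Featherstone, 2011).

**Mechanisms.** A *mechanism* maps profiles to assignments. It is *strategyproof* if a student's row under truthful reporting always dominates her row under any misreport. It is *symmetric* if students with the same report and the same priority classes receive the same row.

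**Deferred Acceptance.** Students apply to schools in order of preference. Each school holds its highest-priority applicants up to capacity and rejects the others. We write $x(P)$ for the outcome averaged over lotteries.

A school in $M$ is *vacant* in a run if it ends with a free seat. Such a school has rejected nobody. Given a lottery and $P_{-i}$, the *menu* $L_i$ is the set of outcomes that $i$ can obtain by some report. It contains $\emptyset$. The following facts are standard, and Appendix A recalls why they hold.

**Lemma 1.** *Fix a lottery.*

1. *Student $i$ receives her best outcome in $L_i$. A school belongs to $L_i$ if and only if it does not reject her when she ranks it first.*
2. *Adding a student raises the occupancy of exactly one school, possibly $\emptyset$, by one, and changes no other occupancy.*
3. *A school that is vacant without $i$ belongs to $L_i$. If $i$ is assigned to it, then it is the school whose occupancy rises.*

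## 4 Improving on DA at Every Profile

### 4.1 Challenges in Reassigning Vacant Seats

A natural strategyproof improvement would offer each student some vacant seats, chosen without regard to her report. This fails because her own report can remove the vacancy, and because many students may want the same seat.

We proceed in two steps. First, we let a student use a vacant seat only as a fallback, as student 5 does in the example. This frees probability at schools lower on her list. Second, we offer freed probability to another student to the extent that it remains free under *all* reports of that student.

### 4.2 Open Ties

Fix $i$, $P_{-i}$ and a lottery. In this subsection, runs of DA exclude $i$, and "student" means a student other than $i$.

**Definition 1 (Open Tie).** Two marked students $p,p'$ form a *pair* if:

- they have the same first choice $a\in M$, belong to the same class at $a$, and are the only marked students who rank $a$ first;
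- the second choice of each is a marked school that no other marked student ranks second.

Let $b$ and $b'$ be their respective second choices. The pair is an *open tie* if, up to interchanging $p$ and $p'$:

- $p$ is assigned to $a$ and $p'$ to $b'$;
- neither $b$ nor $b'$ rejects anyone;
- $b$ ends with exactly one free seat and $b'$ with none.

To *flip* the tie is to exchange all tickets of $p$ and $p'$.

Distinct pairs have disjoint members and disjoint second choices.

**Lemma 2.** *Flipping an open tie assigns $p'$ to $a$ and $p$ to $b$. It changes no other student's assignment, and it preserves the set of open ties.*

Flips therefore partition the lotteries into *cubes*, with one coordinate for each open tie. Call a school *safe* if it is unmarked and vacant. The set of safe schools is constant on a cube. A student is a *contender* for $j$ if she finds $j$ acceptable, does not rank it first, and ranks at most one safe school above it.

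**Definition 2 (Usable Tie).** An open tie with second choices $b,b'$ is *usable* for $i$ on a cube if:

- **(U1)** at every lottery in the cube, $L_i$ contains the vacant one of $b,b'$ but not the other, and flipping the tie changes no other element of $L_i$;
- **(U2)** each of $b,b'$ has at most two contenders.

Fixing the coordinates of the ties that are not usable partitions a cube into *faces*. The second choices in the usable ties are the *split schools*. On a face, $L_i$ consists of a fixed set $L^0$, which contains no split school, and one split school from each usable tie. These are selected by independent fair coins. None of these objects depends on $P_i$.

### 4.3 The Mechanism DA⁺

**Definition 3 (Pooled Row).** On a face, let $s_1$ be the best outcome for $i$ among $L^0$ and the split schools. If $s_1\in L^0$, give her $s_1$ with certainty. Otherwise, let $s_2$ be the second-best such outcome, and give her $s_1$ and $s_2$ with probability $1/2$ each. The *pooled row* $y_i(P)$ is the average of these rows, weighted by the probabilities of the faces.

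For $j\in M$, let $D_j(P)$ be the expected number of students whom $j$ rejects under DA, and put

$$
u_j(P)=q_j-\sum_i\frac{2x_{ij}(P)+y_{ij}(P)}3,
\qquad
h_{ij}(P_{-i})=\min_{P_i'}\ \min\left\{1,\ \frac{u_j(P_i',P_{-i})}{1+D_j(P_i',P_{-i})}\right\}.
$$

Thus $u_j$ is the capacity left when every student moves one third of the way to her pooled row.

**Definition 4 (DA⁺).** Draw a lottery and an independent uniform $\theta\in[0,1]$. Let $z_i(P)$ be the distribution of the best outcome for $i$ in $L_i\cup\{j\in M:h_{ij}>\theta\}$. Then

$$
\mathrm{DA}^+(P)=\frac{x(P)+y(P)+z(P)}3 .
$$

**Theorem 1.** *For any capacities and priority classes, and for either tie-breaking rule, DA⁺ is a feasible, strategyproof and symmetric mechanism. At every profile it weakly ordinally dominates DA.*

*Proof Outline (formal proof in Appendix A).* Each of $x_i,y_i,z_i$ is the student's best selection from opportunities that do not depend on her report. For feasibility, we charge every gain from pooling to a lottery in which the school has a free seat. By (U2), at most three students are charged to the same school and lottery. The offers $h_{ij}$ then use only the capacity $u_j$. ∎

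## 5 The Size of the Improvement in Large Markets

**Definition 5 (Regular Market).** For a positive integer $K$, a random market is *$K$-regular* if:

1. $n/K\le m\le Kn$, and every school has at most $K$ seats and at most $K$ priority classes. The classes are fixed before preferences are drawn.
2. Preferences are independent. Student $i$ ranks $M$ by drawing schools without replacement, with probabilities proportional to weights $\lambda_{ij}\in[1,K]$. Her first $t$ schools are acceptable, where $t\le m$ is a parameter of the market.
3. Either $\sum_jq_j\ge(1+1/K)n$ (*spare seats*) or $t\le K$ (*short lists*).

The second condition is the multinomial logit model with bounded mean utilities. Equal weights and $t=m$ give uniform preferences. The case of short lists is close to the large-market model of Kojima and Pathak (2009), and it allows students to outnumber seats.

**Theorem 2.** *For all positive integers $K$ and $k$ there are $\gamma>0$ and $n_0$ with the following property. Consider a $K$-regular market with $n\ge n_0$ and $t\ge\max\{k,3\}$, under either tie-breaking rule. With probability at least $1-n^{-1/2}$ over the profile $P$, at least $\gamma n$ students have a top-$k$ probability that is higher by at least $\gamma$ under DA⁺ than under DA. At these profiles,*

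$$
c_k^{\mathrm{DA}^+(P)}\ \ge\ c_k^{\mathrm{DA}(P)}+\gamma^2n .
$$

*Proof Outline (formal proof in Appendix B).* We consider a finite pattern in which two copies of the motivating example free probability at the same school. A student who wants that school can disturb one copy by misreporting. However, we show that the other copy then operates with probability bounded away from zero, provided the rest of the market is unlikely to enter the pattern. Hence her offer $h_{ij}$ is bounded below. A counting argument and a variance bound show that a typical profile contains linearly many such patterns. ∎

The order of the gain is best possible, since $c_k\le n$. For $k=1$, the theorem says that a fixed fraction of the first-choice advantage of BM and ABM over DA is available under strategyproofness, without lowering any student's expected utility at any profile.

## 6 Comparison with the Boston Mechanisms

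Theorem 2 does not cover markets with complete lists and no spare seats. In the standard benchmark of this kind we obtain an improvement in the expected rank distribution, rather than for every student at every profile.

The *balanced uniform market* has $n$ students, $n$ schools with one seat each, and no priorities. Reports are complete rankings with $\emptyset$ last, and true rankings are independent and uniform. Under single-lottery DA, the student in position $l$ obtains her first choice with probability $(n-l+1)/n$, so the expected first-choice share tends to $1/2$. Under truthful reports, BM and ABM give every school that is ranked first to a student who ranks it first, so their share tends to $1-1/e\approx0.632$.

**Theorem 3.** *In the balanced uniform market:*

1. *There is a strategyproof and symmetric mechanism whose expected $c_k$ is at least that of single-lottery DA for all $k$ and all $n\ge2$. For each fixed $k$, the difference is at least $\gamma_kn$ for some $\gamma_k>0$ and all large $n$.*
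2. *Under any strategyproof mechanism, the expected first-choice share is at most*

$$
1-\frac1e-\frac{3-e}{2e^2}+o(1)\ \approx\ 0.613 .
$$

*Proof Outline (formal proof in Appendix C).* For the first part, we apply DA⁺ to a random half of the students and let the others choose in turn. For the second, consider a student whose first choice is heavily contested. She must receive some of a less contested second choice, or she would rank that school first. This takes probability from the student who does rank it first. ∎

## 7 Conclusion

In regular markets, DA stays a fixed distance from the efficient frontier of strategyproof mechanisms, even when welfare is measured by first choices alone. Comparing a manipulable mechanism with DA therefore overstates the cost of strategyproofness by an amount proportional to the size of the market. In the balanced uniform market, part of the Boston mechanisms' first-choice advantage can be recovered, and part of it cannot.

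Three questions remain open. We do not know how large the recoverable part is. We do not know whether a linear gain is compatible with dominance at every profile when lists are complete and no seats are spare. Finally, DA⁺ protects students only ex ante, and we do not know whether Theorem 2 can hold for a mechanism that always selects stable assignments.

# APPENDIX

## A Proof of Theorem 1

*Proof of Lemma 1.* For a fixed lottery, DA is strategyproof for students (Dubins and Freedman, 1981; Roth, 1982). This gives the first statement.

The outcome of DA does not depend on the order in which applications are processed (McVitie and Wilson, 1971), so we may let the added student enter last. Every school then receives all its former applications. Its occupancy is the minimum of its capacity and its number of applicants, so no occupancy falls. Total occupancy, including $\emptyset$, rises by one. This gives the second statement.

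If the added student applies first to a vacant school, the process ends there. If she is assigned to a formerly vacant school under any report, that school has gained an applicant, so its occupancy has risen. ∎

*Proof of Lemma 2.* Since $p$ and $p'$ share a class at $a$, the flip interchanges them in the priority order of $a$. It changes no relative priority among other students.

Repeat the original sequence of applications with the roles of $p$ and $p'$ at $a$ interchanged. School $a$ makes the corresponding decisions. When it rejects $p$, she applies to $b$, and this replaces the application of $p'$ to $b'$. School $b$ now receives $q_b$ applications and $b'$ receives $q_{b'}-1$, so neither rejects anyone. All other decisions are unchanged. Hence this is a valid run, and the tie is again open.

The set of pairs does not depend on tickets. For any other pair, the flip preserves its members' assignments, the occupancies of its second choices, and whether those schools reject anyone. It therefore preserves whether that pair is an open tie. ∎

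We next compare the pooled row with the DA row on a face of student $i$. They agree if $s_1\in L^0$. They also agree if $s_1$ is split and $s_2$ either lies in $L^0$ or belongs to the same tie.

In the remaining case, $s_1$ and $s_2$ are split schools of different ties. DA then gives $1/2$ to $s_1$, gives $1/4$ to $s_2$, and gives $1/4$ to worse outcomes. Pooling moves the last quarter to $s_2$.

Let $E_{ij}$ be the set of lotteries that lie in a face of this last kind with $s_2=j$ and at which both $s_1$ and $s_2$ belong to $L_i$. It contains one quarter of each such face. Therefore

$$
y_{ij}-x_{ij}=\Pr[E_{ij}]-r_{ij},\tag{1}
$$

where $r_{ij}\ge0$ is the probability that pooling removes from $j$, averaged over faces.

**Lemma 3.** *At every profile, $u_j\ge\frac13\sum_ir_{ij}$ for all $j\in M$.*

*Proof.* Take a lottery in $E_{ij}$. By (U1), both $s_1$ and $j$ are vacant without $i$. Student $i$ is assigned to $s_1$. By Lemma 1, $j$ is vacant in the run with all students. So is every school that is safe in the run without $i$, since $s_1$ is marked.

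Suppose that the same lottery lies in $E_{i'j}$ for some $i'\ne i$. Those safe schools are also vacant without $i'$, so they belong to $L_{i'}$, as does $\emptyset$. The best element of $L_{i'}$ for $i'$ is a school in $M$, and the second-best is $j$. Thus $i'$ is a contender for $j$ in the run without $i$. By (U2), there are at most two such students.

Each lottery therefore lies in at most three of the sets $E_{ij}$, and in none unless $j$ is vacant. Hence

$$
\sum_i\Pr[E_{ij}]\le3\Pr[j\text{ is vacant}]\le3\Big(q_j-\sum_ix_{ij}\Big).
$$

Substituting (1) into the definition of $u_j$ proves the lemma. ∎

*Proof of Theorem 1.*

**Feasibility.** All rows are probability distributions, and $u_j\ge0$ by Lemma 3. In Definition 4, student $i$ receives $j$ in place of her DA outcome only if $\theta<h_{ij}$ and $j$ rejects her under DA. Thus

$$
\sum_i(z_{ij}-x_{ij})\le\sum_ih_{ij}\Pr[j\text{ rejects }i]\le\frac{u_j}{1+D_j}\,D_j\le u_j .
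$$

Column $j$ of DA⁺ consequently sums to at most $q_j-u_j+u_j/3\le q_j$.

**Strategyproofness and dominance.** For a fixed lottery and $\theta$, the rows $x_i$ and $z_i$ select the best reported outcome from sets that do not depend on $P_i$, and the second set contains the first. Hence truthful reporting is optimal for both, and $z_i$ dominates $x_i$.

On a face, let $\sigma$ be the vector equal to $1$ on $L^0$, to $1/2$ on split schools, and to $0$ elsewhere. The DA row on the face is at most $\sigma$ in every coordinate, and so is the pooled row under any report. The truthful pooled row gives every top set $S$ the probability $\min\{1,\sum_{j\in S}\sigma_j\}$. It therefore dominates all these rows. The faces do not depend on $P_i$, so the same conclusions hold for $y_i$. Averaging $x_i$, $y_i$ and $z_i$ preserves them.

**Symmetry.** The construction refers to students only through their reports, priority classes, tickets and marks. ∎

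## B Proof of Theorem 2

Throughout, $c$ and $C$ denote positive constants that depend only on $K$ and $k$ and may change from line to line, and $n$ is large. Put

$$
k'=\max\{k,3\},\qquad B=(k+12)K+k'+2 .
$$

### B.1 Clusters

A *pattern* consists of labelled sets $O$ of distinct schools and $Q$ of distinct students. The schools are $e_1,\dots,e_k$ and two *wings* of six schools each. Within a wing we call the schools $a_s,b_s,b_s'$ for $s=1,2$. We call $e_1$ the *center*. The students have the following roles.

| Students | Prescribed initial choices |
|---|---|
| the *beneficiary* $g$ | $e_1,\dots,e_k$ |
| the *helper* $w$ of each wing | $b_1,b_2,e_1$ |
| $p_s$ in each wing, $s=1,2$ | $a_s,b_s$ |
| $p_s'$ in each wing, $s=1,2$ | $a_s,b_s'$ |
| $q_j-1$ *fillers* for each wing school $j$ | $j$ |
| $q_j$ *fillers* for each $j\in\{e_1,\dots,e_k\}$ | $j$ |

The *residents* of a wing are its fillers and its four students $p_s,p_s'$. Students outside $Q$ are *outsiders*. A school in $O$ is *foreign* to a student if it is not prescribed for her. In particular, all of $O$ is foreign to outsiders.

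We have $|O|=k+12$ and $|Q|\le(k+12)K$. Joining students to their prescribed schools gives a tree, so there are $|Q|+|O|-1$ prescribed choices.

A pattern is a *cluster* at $P$ if:

- **(C1)** at each school in $O$, all students in $Q$ belong to one class;
- **(C2)** their lists begin as prescribed;
- **(C3)** no student has a foreign school among her first $k'$ choices.

By (C3), a school in a cluster is among the first $k'$ choices of at most $C$ students. Since patterns are connected and have bounded size, **each school belongs to at most $C$ clusters**.

Given $P$ and a lottery, let $Z$ be the set of unmarked schools that are vacant in the run with all students. A student's *prefix* is her list of acceptable schools down to its $B$th school in $Z$, or the whole list if it contains fewer. A cluster $\mathcal C$ is *shielded* if no student's prefix contains a school foreign to her.

For fixed $P$, let $s(\mathcal C)$ be the probability that $\mathcal C$ is shielded, and let $d_j$ be the expected number of prefixes that contain $j$.

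### B.2 The Gain from One Cluster

**Lemma 4.** *The beneficiary of a cluster $\mathcal C$ gains at least $c\,s(\mathcal C)/(2+d_{e_1})$ in top-$k$ probability under DA⁺.*

*Proof.* The main task is to show that

$$
u_{e_1}(P_g',P_{-g})\ge c\,s(\mathcal C)\qquad\text{for every report }P_g'.\tag{2}
$$

Fix $P_g'$, and let $o$ be its highest-ranked school in $O$. Choose a wing that does not contain $o$, and let $w$ be its helper. Below, "the wing" and "residents" refer to this wing.

**Step 1 (a set of favorable lotteries).** Let $Z^{\rm out}$ be the set of unmarked schools outside $O$ that are vacant when only outsiders participate. Let $G$ be the event that, under $P$, each student ranks at least $|Q|+2$ schools of $Z^{\rm out}$ above every acceptable school foreign to her.

Lemma 1 gives $Z\setminus O\subseteq Z^{\rm out}$. If the cluster is shielded, each prefix contains at most $k'$ schools of $O$, and so $G$ holds by the choice of $B$. Thus $\Pr[G]\ge s(\mathcal C)$. Moreover, $G$ depends only on the outsiders' tickets and the marks of schools outside $O$.

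Let $H$ be the following event:

- Among $Q$, exactly the four students $p_s,p_s'$ of the wing are marked. Their second choices are also marked.
- At every school in $O$, the tickets order $Q$ in these blocks, from best to worst: the wing's fillers, its four students $p_s,p_s'$, then $w$, then $g$, and then the rest.

Under either tie-breaking rule, $H$ is independent of $G$ and has probability at least $c$. Fix a lottery in $G\cap H$. Consider its cube for student $w$ at the profile $(P_g',P_{-g})$.

**Step 2 (applications within the cube).** The safe set of this cube contains all but at most $|Q|$ schools of $Z^{\rm out}$. Every student other than $g$ and $w$ therefore ranks at least two safe schools above each acceptable foreign school. At least one of these remains vacant if $w$ is added with any report. Hence:

(i) At every lottery in the cube, whether $w$ is absent or submits any report, no student other than $g$ and $w$ applies to a foreign school.

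By (C1)–(C3) and $H$, both $\{p_1,p_1'\}$ and $\{p_2,p_2'\}$ are pairs, and no other pair meets $Q$. Flips thus preserve the block order in $H$. By (i), residents have priority over all other applicants to wing schools. Hence:

(ii) In all these runs, the wing's fillers obtain their first choices, one of $p_s,p_s'$ obtains $a_s$, and the other obtains her second choice. No resident applies outside the wing.

As long as $w$ has not applied to $o$, no applicant to $o$ has priority over $g$. Hence:

(iii) As long as $w$ has not applied to $o$, student $g$ is not rejected by $o$, and so she applies to no wing school.

**Step 3 (both ties are usable).** Without $w$, only residents apply to the wing. Both pairs are therefore open ties. The only possible contenders for $b_s$ are $p_s$ and $g$, and those for $b_s'$ are $p_s'$ and $g$. This proves (U2).

For (U1), let $w$ rank a school $j$ first, and run DA until it ends or $j$ rejects her.

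- If $j$ lies in the wing, its other applicants are residents, who have priority over $w$. Thus $j\in L_w$ exactly when $j$ is vacant without $w$. In particular, $a_s\notin L_w$.
- If $j\in O$ lies outside the wing, then $w$ has the highest priority among its applicants, by (i) and (ii). Thus $j\in L_w$.
- If $j\notin O$, then by (i)–(iii) only residents apply to the wing, and they apply nowhere else. The process outside the wing does not involve their tickets. Flipping either tie does not affect whether $j\in L_w$.

This proves (U1), and it shows that $e_1\in L^0$.

**Step 4 (freed probability).** The list of $w$ begins with $b_1,b_2,e_1$. On the face containing our lottery, DA gives her $e_1$ with probability $1/4$, and pooling gives her none of it. This holds for every face that meets $G\cap H$. Therefore $r_{we_1}\ge\Pr[G\cap H]/4$, and Lemma 3 yields (2).

**Step 5 (the beneficiary's gain).** By Lemma 1, changing the report of $g$ fills at most one school of $Z$. Any other student who then applies to $e_1$ ranks at most one school of $Z$ above it, so $e_1$ lies in her prefix at $P$. Thus $D_{e_1}(P_g',P_{-g})\le1+d_{e_1}$ for all $P_g'$. Together with (2), this gives

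$$
h_{ge_1}\ge\frac{c\,s(\mathcal C)}{2+d_{e_1}} .
$$

With probability at least $c$, student $g$ has the worst ticket in $Q$ at each of $e_1,\dots,e_k$. Because of the fillers, all these schools then reject her. On this event, $z_g$ gives her $e_1$ whenever $\theta<h_{ge_1}$. On no event does it give her a worse outcome than DA. Since $y_g$ dominates $x_g$, the lemma follows. ∎

### B.3 The Number of Clusters

Let $X$ be the number of shielded clusters and $Y$ the total length of all prefixes. Both depend on the profile and the lottery, and

$$
\mathbb E[X\mid P]=\sum_{\mathcal C}s(\mathcal C),\qquad \mathbb E[Y\mid P]=\sum_jd_j .
$$

**Lemma 5.** *With probability at least $1-n^{-1/2}$ over $P$, we have $\sum_{\mathcal C}s(\mathcal C)\ge cn$ and $\sum_jd_j\le Cn$.*

*Proof.*

**Step 1 (prefixes are short).** Let $\ell_v$ be the length of the prefix of student $v$. We claim that

$$
\Pr[\ell_v>l]\le Ce^{-cl}\qquad\text{for all }l\ge0.\tag{3}
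$$

With short lists this is immediate. With spare seats, at least $n/K^2$ schools are vacant without $v$. The marks are independent of the run, so the set $Z^{-v}$ of unmarked ones has size at least $cn$, except with probability $e^{-cn}$. This set is independent of $P_v$, and $Z$ contains all but at most one of its schools.

Until $v$ has drawn $B+1$ schools of $Z^{-v}$, each further draw lies in that set with conditional probability at least $(|Z^{-v}|-B)/(Km)\ge c$. Since also $\ell_v\le m\le Kn$, this proves (3). In particular, $\mathbb EY\le Cn$.

**Step 2 (counting patterns).** Choose a largest priority class at each school. It contains at least $n/K$ students. Sample $\mu=k+12$ schools and $\nu=\mu K$ students, independently and uniformly.

For one sampled school, all sampled students lie in its chosen class with probability at least $K^{-\nu}$. By Jensen's inequality, conditioning on the students, this holds for all $\mu$ schools with probability at least $K^{-\mu\nu}$. Repetitions have probability $O(1/n)$. Giving the first $|Q|$ sampled students their roles, we obtain

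$$
\sum_{\text{patterns satisfying (C1)}}n^{-|Q|}m^{-|O|}\ \ge\ c .
$$

Each prescribed choice occurs with conditional probability at least $1/(Km)$. A given pattern therefore satisfies (C2) with probability at least

$$
(Km)^{-(|Q|+|O|-1)}\ \ge\ cn\cdot n^{-|Q|}m^{-|O|}.
$$

The expected number of patterns satisfying (C1) and (C2) is thus at least $cn$.

**Step 3 (shielding).** Fix a pattern satisfying (C1), and condition on (C2). Generate the rest of each ranking by independent exponential clocks with rates $\lambda_{vj}$, listing schools in the order in which their clocks ring. We define a time $T_v$ for each student without using the clocks of schools in $O$.

With short lists, let $T_v$ be the time at which $t$ of her clocks outside $O$ have rung. Then $\mathbb ET_v\le C/n$.

With spare seats, run DA with the outsiders and the schools in $M\setminus O$ alone. In this auxiliary run, each outsider accepts her first $t$ such schools, or all of them if there are fewer. Let $Z'$ be the set of unmarked vacant schools. Then $|Z'|\ge cn$ with probability $1-o(1)$. On this event, let $T_v$ be the time at which $B+|Q|$ clocks of $v$ in $Z'$ have rung.

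Removing $v$ from the auxiliary run enlarges $Z'$ by at most one school, and the resulting set is independent of her clocks. Hence $T_v$ is at most the time of her $(B+|Q|+1)$th ring in that set, and

$$
\mathbb E\big[T_v\,;\,|Z'|\ge cn\big]\le C/n .
$$

In both cases, Markov's inequality gives $\sum_vT_v\le C$ with probability at least $1/2$. The clocks of foreign schools are independent of everything used so far. Conditionally, all of them ring after the respective times $T_v$ with probability at least

$$
\exp\Big(-K|O|\sum_vT_v\Big)\ge c .
$$

Suppose that they do. With short lists, all foreign schools are then unacceptable. With spare seats, the run of the outsiders on $M$ coincides with the auxiliary run, since nobody applies below her best school in $Z'$. Adding $Q$ fills at most $|Q|$ schools of $Z'$, so every student ranks at least $B$ schools of $Z$ above all foreign schools.

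In both cases (C3) holds and the cluster is shielded. With Step 2, this gives $\mathbb EX\ge cn$.

**Step 4 (concentration).** We use the Efron–Stein inequality (Steele, 1986). If $F$ is a function of independent inputs and $F^{(l)}$ results from resampling input $l$, then

$$
\operatorname{Var}F\le\tfrac12\sum_l\mathbb E\big(F-F^{(l)}\big)^2 .
$$

We take one input for each student, consisting of her ranking and tickets, and one for each school's mark. The students' marks do not affect $X$ or $Y$.

Put $\Lambda=\lceil\log^2n\rceil$. Call an outcome *tame* if all prefixes have length at most $\Lambda$, and each school is among the first $\Lambda$ choices of at most $\log^3n$ students. A student puts a given school among her first $\Lambda$ choices with probability at most $K\Lambda/(m-\Lambda)$, independently of the others. By (3) and the Chernoff bound, an outcome is tame with probability $1-O(n^{-10})$.

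Resampling one input changes at most one ranking. By Lemma 1, it changes the membership in $Z$ of at most two schools. If both outcomes are tame, then only $O(\log^3n)$ prefixes change, and their old and new versions contain $O(\log^5n)$ schools in total. A pattern can become or cease to be a shielded cluster only if it contains one of these schools. Thus $X$ and $Y$ change by $O(\log^5n)$.

On all outcomes, $X\le Cn$ and $Y\le Cn^2$. Both variances are therefore $O(n\log^{10}n)$. Taking conditional expectations given $P$ does not increase variance, so Chebyshev's inequality proves the lemma. ∎

*Proof of Theorem 2.* Take a profile satisfying Lemma 5, and let $\beta>0$. There are at most $Cn$ clusters, so those with $s(\mathcal C)<\beta$ contribute at most $C\beta n$ to $\sum_{\mathcal C}s(\mathcal C)$. At most $C\beta n$ schools have $d_j>1/\beta$, so the clusters centered at these schools also contribute at most $C\beta n$.

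For a sufficiently small constant $\beta$, at least $cn$ clusters therefore satisfy both $s(\mathcal C)\ge\beta$ and $d_{e_1}\le1/\beta$. A student is the beneficiary of at most $C$ clusters, because all of them contain her first choice. By Lemma 4, at least $cn$ students each gain at least $c\beta/(2+1/\beta)$. By Theorem 1, no student loses. ∎

## C Proof of Theorem 3

**Part 1.** Order the students uniformly at random and label them by position. Apply single-lottery DA⁺ to the first $\lfloor n/2\rfloor$ students and all $n$ schools. Draw a deterministic assignment with these probabilities, by a fixed procedure that uses only those students' reports. By Theorem 1, each of them receives a school. Then let the remaining students choose in order among the remaining schools.

The first group has no incentive to misreport, by Theorem 1. Each later student chooses from a set that she cannot influence. The random order makes the mechanism symmetric.

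Under DA, the first $\lfloor n/2\rfloor$ students in the lottery receive the DA outcome of their own submarket. For $n\ge2$, this submarket is $3$-regular with spare seats. Theorems 1 and 2 therefore give the stated gains for the first group. Under both mechanisms, a later student in position $l$ chooses from $n-l+1$ schools that are independent of her uniform ranking. Her rank distribution is the same under both.

**Part 2.** Fix a strategyproof mechanism. Given $P_{-i}$, all reports that rank $j$ first give student $i$ the same probability $f_i(j)$ of $j$. Suppose that she ranks $a$ first and $b$ second. Comparison with a report that ranks $b$ first shows that

$$
\Pr[i\text{ receives }b]\ \ge\ f_i(b)-f_i(a).\tag{4}
$$

Let $M_l^i$ be the set of schools that exactly $l$ students other than $i$ rank first, and put $\pi_l=e^{-1}/l!$. Then $|M_l^i|/n\to\pi_l$ in probability. Define

$$
F_l=\frac1{n^2}\sum_i\mathbb E\sum_{j\in M_l^i}f_i(j).
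$$

This is the expected share of students who receive a first choice that exactly $l+1$ students rank first. A subscript $\ge l$ denotes the corresponding union or sum. Since each school has one seat,

$$
F_1\le\pi_2+o(1),\qquad F_{\ge2}\le\pi_{\ge3}+o(1).\tag{5}
$$

A student's first two choices are a uniformly random ordered pair, independent of $P_{-i}$. Sum (4) over $a\in M^i_{\ge2}$ and $b\in M^i_1$, and average. It follows that an expected share of at least $\pi_{\ge2}F_1-\pi_1F_{\ge2}-o(1)$ of the students receive, as their second choice, a school that exactly one student ranks first. The same schools supply the share $F_0$. Hence

$$
F_0+\pi_{\ge2}F_1-\pi_1F_{\ge2}\le\pi_1+o(1).
$$

Combining this with (5), the expected first-choice share satisfies

$$
\begin{aligned}
F_0+F_1+F_{\ge2}
&\le\pi_1+(1-\pi_{\ge2})\pi_2+(1+\pi_1)\pi_{\ge3}+o(1)\\
&=1-\frac1e-\big(\pi_{\ge2}\pi_2-\pi_1\pi_{\ge3}\big)+o(1).
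\end{aligned}
$$

Finally,

$$
\pi_{\ge2}\pi_2-\pi_1\pi_{\ge3}
=\frac1{2e}\Big(1-\frac2e\Big)-\frac1e\Big(1-\frac5{2e}\Big)
=\frac{3-e}{2e^2}.\qquad∎
$$
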